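# The Best $k$ out of $K$ Random Features in the Student-Teacher Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A random feature model can approach a teacher neuron by combining all of its $K$ frozen hidden units, or by containing one unit that happens to point towards the teacher. We ask how well it can do with $k$ units, chosen and weighted optimally. When $K$ is polynomial in the input dimension $N$, the error falls in steps at $k\propto(N/\ln N)^\ell$, and we compute the exact shape of every step beyond the linear one. The teacher overlaps of an optimal subset sit at the extrema of a Chebyshev polynomial, while the $k$ best-aligned units do not descend the step at all. When $K$ is exponential in $N$ and $1\ll k\le N/3$, selection reduces to analytic continuation. The error then decays as $k^{-\omega}$ for the error function, with a harmonic measure $\omega<1$, and only as $(\ln k)^{-3/2}$ for the ReLU, with an explicit prefactor.

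## 1. Introduction

Neural networks are often made much wider than necessary and pruned afterwards. A wide layer helps in two ways: it offers many units to combine, and it offers many units to choose from. The two effects can be separated in the random feature model (Rahimi & Recht, 2007), where the hidden weights are frozen and only the readout is learned.

Worschech & Rosenow (2023) studied this model with a single teacher neuron, $K$ hidden units and $N$ inputs. They first let the student use all units and found that its error stays above a positive plateau whenever $K/N$ is finite. They then considered the unit with the largest teacher overlap and showed that $K$ must grow exponentially with $N$ for this overlap to be macroscopic. The first calculation uses only combination, and the second uses only choice.

In this paper we determine what lies between the two. The student receives a pool of $K$ random units and keeps the best $k$. The choice may depend on the whole pool, so it can exploit accidental correlations among the units as well as their overlaps with the teacher. We prove matching upper and lower bounds in three regimes.

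For polynomial pools, we obtain the exact learning curve below the plateau and locate the units worth keeping (Result 1). For intermediate pools $K=e^{N^\beta}$, the part of the teacher of degree $\ell$ is learned at $k\approx N^{\ell(1-\beta)}$ (Result 2). For exponential pools, we obtain the exact decay exponent for the error function and the exact leading term for the ReLU (Result 3). In each regime the student extrapolates from the overlaps available in the pool to the overlap one.

## 2. Related work

When all units are used, a student with $N^\ell\ll K\ll N^{\ell+1}$ learns the part of the teacher of degree at most $\ell$ (Ghorbani et al., 2021). The transitions between these plateaus are also known (Hu et al., 2024), and Defilippis et al. (2024) give non-asymptotic formulas under a concentration assumption. In particular, polynomial width suffices for any fixed accuracy on a bias-free neuron. Further lower bounds for single neurons are due to Yehudai & Shamir (2019) and Wu & Long (2021). These results place our quantity between the error of the whole pool and that of $k$ unselected units. In the regime of Result 1, these two bounds differ by at least a full step.

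Malach et al. (2020) showed that neuron pruning is equivalent to the random feature model up to polynomial factors in the width. Ferré et al. (2026) proved width lower bounds for pruning towards a ReLU neuron when the output weights cannot be refitted. Sparse readouts have been analyzed through upper bounds from compressed sensing (Hashemi et al., 2023; Saha et al., 2022). For a linear activation, the problem becomes sparse approximation in a random basis (Nakanishi-Ohno et al., 2016). We know of no earlier sharp result for a nonlinear activation.

We borrow several tools. Chebyshev extrema are the classical optimal design for polynomial regression and extrapolation (Kiefer & Wolfowitz, 1959; Hoel & Levine, 1964). Removing correlations by revealing some variables is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Section 5 uses Maurey's sampling argument (see Barron, 1993), the duality of optimal recovery (Micchelli & Rivlin, 1977), and the role of harmonic measure in analytic continuation (see Trefethen, 2020). The main new step is to show that selection, even from a huge pool, cannot cancel the noise which the retained units carry in directions orthogonal to the teacher.

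## 3. Setup

The input $\xi\in\mathbb R^N$ is standard Gaussian. The teacher vector $B=J_0$ and the student vectors $J_1,\dots,J_K$ are independent and uniform on the unit sphere. The teacher outputs $g(B\cdot\xi)$ and the student outputs $\sum_ic_i\,g(J_i\cdot\xi)$. The overlaps $R_i=J_i\cdot B$ and $Q_{ij}=J_i\cdot J_j$ have a density proportional to $(1-t^2)^{(N-3)/2}$.

Two units with overlap $t$ have the correlation $\kappa(t)=\sum_m\mu_mt^m$, where $\mu_m\ge0$. For $g(x)=\mathrm{erf}(x/\sqrt2)$ and for the ReLU,

$$\kappa_{\rm erf}(t)=\frac2\pi\arcsin\frac t2,\qquad \kappa_{\rm ReLU}(t)=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}.$$

In the first case only odd degrees occur, and $\mu_m\asymp2^{-m}m^{-3/2}$. In the second case only $m=1$ and even degrees occur. The even coefficients decrease, with $\mu_m\sim m^{-5/2}/(\sqrt2\,\pi^{3/2})$. In both cases $\kappa(1)\le1$. We write $\mu_{>\ell}$ and $\mu_{\ge\ell}$ for tail sums.

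Let $\phi(J)=\bigoplus_m\sqrt{\mu_m}\,J^{\otimes m}$. Twice the generalization error $\epsilon_g$ equals

$$\mathcal E(c)=\Big\|\phi(B)-\sum_ic_i\phi(J_i)\Big\|^2=\sum_m\mu_m\Big\|B^{\otimes m}-\sum_ic_iJ_i^{\otimes m}\Big\|^2. \tag{1}$$

For a set $S$ of units, let $\mathcal E_S$ be the minimum over weights supported on $S$. This is twice the asymptotic error of the mean online dynamics of Worschech & Rosenow, run on $S$. Our object is

$$\mathcal E_k=\min_{|S|=k}\mathcal E_S .$$

In this notation, their plateau is $\epsilon_g=\mu_{>1}/2$.

For a real power series $f=\sum_mf_mt^m$, with $f_m=0$ whenever $\mu_m=0$, we put $\|f\|^2=\sum_mf_m^2/\mu_m$. Projecting each term of Eq. (1) on $B^{\otimes m}$ and applying Cauchy–Schwarz gives

$$\mathcal E(c)\ge\sum_m\mu_m\Big(1-\sum_ic_iR_i^m\Big)^2,\qquad \Big|f(1)-\sum_ic_if(R_i)\Big|\le\|f\|\sqrt{\mathcal E(c)}. \tag{2}$$

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Constants $C$ depend only on fixed parameters and may change from line to line.

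## 4. Generalization Error for a Polynomial Pool

We fix a degree $\ell\ge2$ with $\mu_\ell>0$ and numbers $s>\ell$, $\gamma>0$, and consider

$$K=N^{s+o(1)},\qquad \rho^2=\frac{2(s-\ell)\ln N}{N},\qquad k\rho^{2\ell}\to\gamma. \tag{3}$$

For $0\le x<x'$, the number of units with $R_i/\rho\in[x,x']$ is binomial with mean $N^{s-x^2(s-\ell)+o(1)}$, and negative overlaps behave in the same way. Since $k=N^{\ell+o(1)}$, two facts hold w.h.p. Every fixed subinterval of $[-1,1]$ contains more than $k$ rescaled overlaps. For every fixed $\eta>0$, only $o(k)$ lie outside $[-1-\eta,1+\eta]$.

The error will be expressed through the decreasing function

$$\Psi(y)=\mu_{>\ell}+\min_x\Big[\mu_\ell(1-x)^2+\mu_{\ge\ell}\frac{x^2}{y}\Big]=\mu_{>\ell}+\frac{\mu_\ell}{1+y\,\mu_\ell/\mu_{\ge\ell}} .$$

First, we construct a good student, using standard facts on spherical harmonics (Dai & Xu, 2013). Let $P_m$ be the Gegenbauer polynomial of the sphere, with $P_m(1)=1$. There are unit vectors $Y_m(J)\in\mathbb R^{d_m}$, with $d_m\le N^m$, such that

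$$Y_m(J)\cdot Y_m(J')=P_m(J\cdot J'),\qquad \mathbb E\,Y_m(J)Y_{m'}(J)^T=\frac{\delta_{mm'}}{d_m}\mathbb I,\qquad \mathbb E[Y_m(J)\mid R]=P_m(R)Y_m(B).$$

The monomial $t^m$ is a convex combination of $P_0,\dots,P_m$, and the leading coefficient of $P_m$ tends to one. Hence $\kappa=\sum_m\mu^N_mP_m$ with $\mu_m^N\ge0$ and $\sum_m|\mu_m^N-\mu_m|\to0$. The error becomes

$$\mathcal E(c)=\sum_m\mu_m^N\|r_m\|^2,\qquad r_m=Y_m(B)-\sum_ic_iY_m(J_i).$$

If units and weights are chosen by looking only at the overlaps, the components orthogonal to $B$ remain independent and uniform. Conditionally on the overlaps,

$$\mathbb E\|r_m\|^2\le\Big(1-\sum_ic_iP_m(R_i)\Big)^2+\sum_ic_i^2. \tag{4}$$

We also use Laplace's formula $P_m(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,u)^m$, where $u$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. The base has modulus at most one, so

$$|P_m(t)|\le\mathbb E(t^2+u^2)^{(\ell+1)/2}\le C\rho^{\ell+1}\qquad(|t|\le\rho,\ m>\ell). \tag{5}$$

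Let $\nu$ have mass $1/\ell$ at the points $\cos(j\pi/\ell)$, $0<j<\ell$, and mass $1/(2\ell)$ at $\pm1$. By the discrete orthogonality of cosines, its monic orthogonal polynomial of degree $\ell$ is the Chebyshev polynomial $2^{1-\ell}T_\ell$, with squared norm $4^{1-\ell}$.

Put $k'=\lfloor k/\ln N\rfloor$. From the first half of the pool, we choose $k-k'$ units with $|R_i|\le\rho$ such that the empirical law of $R_i/\rho$ converges to $\nu$. Let $p_N$ be the monic orthogonal polynomial of degree $\ell$ for this empirical law. Its squared norm $h_N$ tends to $4^{1-\ell}$. For fixed $x$, the weights

$$c_i=\frac{x\,p_N(R_i/\rho)}{(k-k')\rho^\ell h_N}$$

satisfy $\sum_ic_iR_i^m=0$ for $m<\ell$ and $\sum_ic_iR_i^\ell=x$. Moreover, $\|c\|_2^2\to4^{\ell-1}x^2/\gamma$ and $\|c\|_1=O(\rho^{-\ell})$. By Eqs. (4) and (5), with the optimal $x$, the degrees $m\ge\ell$ contribute at most $\Psi(4^{1-\ell}\gamma)+o(1)$ to the mean error. For $m<\ell$ we have $\mathbb E\|r_m\|^2=O(1)$.

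To remove these low degrees, we add $k'$ unselected units $J'_j$ from the second half, with weights

$$c'_j=\frac1{k'}\sum_{m<\ell}d_m\,r_m\cdot Y_m(J_j').$$

Their conditional mean contribution is $r_m$ in each degree $m<\ell$ and zero in all others. Their total variance is at most $\sum_{m<\ell}d_m\|r_m\|^2/k'$, whose mean is $O(N^{\ell-1}/k')\to0$. As $\mathcal E_k\le1$, exceptional pools are negligible, and

$$\limsup\mathbb E\,\mathcal E_k\le\Psi(4^{1-\ell}\gamma). \tag{6}$$

Next, we bound the error of an arbitrary selection. Fix $h,\varepsilon>0$ and a monic polynomial $p$ of degree $\ell$ that has the parity of $\ell$. We claim that w.h.p., simultaneously for all sets $S$ of $k$ units,

$$\frac1k\sum_{i\in S}p(R_i/\rho)^2\le h\quad\Longrightarrow\quad\mathcal E_S\ge\Psi(\gamma h)-\varepsilon. \tag{7}$$

Suppose that, along a subsequence, a violating set exists with probability bounded away from zero. We condition on this event and on the w.h.p. properties of Section 7.1, and pick a violating set with its optimal weights. By Section 7.1, $|R_i|\le C\rho$ and $\|c\|_2\le C$. We round the weights to multiples of $k^{-2}$, which changes the error by $o(1)$.

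Fix $\eta\in(0,1/4)$. Call the $\lceil\eta k\rceil$ units with the largest $|c_i|$ heavy and the others light, and put

$$M_m=\mathbb E\sum_{i\in S}c_iR_i^m,\qquad W=\mathbb E\sum_{i\ \rm light}c_i^2 .$$

In Section 7.2 we prove that the noise of the light units cannot be cancelled:

$$\mathbb E\,\mathcal E(c)\ge\sum_{m\ge\ell}\mu_m(1-M_m)^2+\mu_{\ge\ell}W-o(1). \tag{8}$$

For $m>\ell$ we have $|M_m|\le C\sqrt k\,(C\rho)^m\to0$, uniformly in $m$. For $m<\ell$ of the same parity as $\ell$, we have $\mu_m>0$, so Eq. (2) gives $M_m=O(1)$. Therefore

$$M_\ell=\rho^\ell\,\mathbb E\sum_{i\in S}c_i\,p(R_i/\rho)+O(\rho^2).$$

Applying Cauchy–Schwarz to the light and heavy units separately yields

$$|M_\ell|\le\sqrt{\gamma hW}+C\sqrt\eta+o(1),$$

with $C$ independent of $\eta$. Since $W\le C$, Eq. (8) gives $\mathbb E\,\mathcal E(c)\ge\Psi(\gamma h)-C\sqrt\eta-o(1)$. For small $\eta$ this is a contradiction, which proves Eq. (7).

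We apply Eq. (7) to two polynomials. For $p=2^{1-\ell}T_\ell$, every set has an average of at most $4^{1-\ell}+o(1)$. Indeed, $|T_\ell|\le1$ on $[-1,1]$, only $o(k)$ rescaled overlaps exceed $1+o(1)$ in modulus, and all are bounded. This matches Eq. (6). Since $\Psi$ is strictly decreasing, a nearly optimal set must also have $T_\ell(R_i/\rho)^2\to1$ for almost all of its units. For $p=t^{\ell-2}(t^2-1)$, the average over the best-aligned units tends to zero. We have thus proved the following.

**Result 1.** *Under Eq. (3), for either activation,*

$$\mathcal E_k\longrightarrow\mu_{>\ell}+\frac{\mu_\ell}{1+4^{1-\ell}\gamma\,\mu_\ell/\mu_{\ge\ell}}\qquad\text{in probability.}$$

*In any set of $k$ units that attains this limit, all but $o(k)$ units have $R_i/\rho=\cos(j\pi/\ell)+o(1)$ for some $j\in\{0,\dots,\ell\}$. The set $S$ of the $k$ units with the largest $|R_i|$ has $\mathcal E_S\ge\mu_{\ge\ell}-o(1)$ w.h.p.*

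For the first step below the plateau ($\ell=3$ for the error function, $\ell=2$ for the ReLU), the limits are

$$\epsilon_{g,\rm erf}=\frac{\pi-3}{6\pi}-\frac1{48\pi}\,\frac{\gamma}{\gamma+128(\pi-3)},\qquad \epsilon_{g,\rm ReLU}=\frac{\pi-2}{8\pi}-\frac1{8\pi}\,\frac{\gamma}{\gamma+4(\pi-2)} .$$

The constant terms are the plateaus of Worschech & Rosenow. Our optimal ReLU student spends half of its units on directions almost orthogonal to the teacher. They cancel the large constant output produced by the aligned half.

The same estimates locate the steps for larger pools. Assume $\ln N\ll\ln K\ll N$ and now put $\rho^2=\ln K/N$. Let $\ell\ge0$ be any integer with $k\rho^{2\ell}\to\infty$ and $k\rho^{2\ell+2}\to0$. Section 7.1 again gives $|R_i|\le C\rho$ and $\|c\|_2\le C$ for optimal weights. Thus $\sum_ic_iR_i^m\to0$ uniformly in $m>\ell$, and Eq. (2) gives $\mathcal E_k\ge\mu_{>\ell}-o(1)$ w.h.p.

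Conversely, every fixed subinterval of $[-1,1]$ contains at least $K^{1/2-o(1)}\gg k$ rescaled overlaps. We choose $k$ of them that become equidistributed and set $c_i=q(R_i/\rho)/k$, with a polynomial $q$ of degree at most $\ell$. Laplace's formula gives $\rho^{-m}P_m(\rho t)\to t^m$. After division by $\rho^m$, the equations $\sum_ic_iP_m(R_i)=1$ for $m\le\ell$ therefore form a linear system for $q$ whose matrix has an invertible limit. Hence $q=O(\rho^{-\ell})$, $\|c\|_1=O(\rho^{-\ell})$ and $\|c\|_2\to0$. Eqs. (4) and (5) give the matching upper bound.

**Result 2.** *If $\ln N\ll\ln K\ll N$ and $(N/\ln K)^\ell\ll k\ll(N/\ln K)^{\ell+1}$, then $\mathcal E_k\to\mu_{>\ell}$ in probability.*

## 5. Generalization Error for an Exponential Pool

We now consider

$$\frac{\ln K}N\to a\in(0,\infty),\qquad \rho=\sqrt{1-e^{-2a}},\qquad k\to\infty,\quad k\le N/3. \tag{9}$$

Fix $0<r<\rho<r'<1$. By the overlap density, w.h.p. all overlaps satisfy $|R_i|\le r'$, while every interval of length $1/N$ in $[-r,r]$ contains exponentially many of them. We compare $\mathcal E_k$ with

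$$\Delta(r,\delta)=\sup\Big\{f(1):\ \|f\|\le1,\ \max_{[-r,r]}|f|\le\delta\Big\}.$$

This is the uncertainty in continuing a function from $[-r,r]$ to the point one, given data of accuracy $\delta$.

In Section 7.3 we prove that w.h.p. every weight vector with at most $k$ nonzero entries satisfies

$$\|c\|_1\le C\sqrt{k\,\mathcal E(c)}. \tag{10}$$

Inserting this into Eq. (2) gives the lower bound $\sqrt{\mathcal E_k}\ge\Delta(r',\delta)/(1+C\delta\sqrt k)$.

For the upper bound, put $\psi(t)=\bigoplus_m\sqrt{\mu_m}\,t^mB^{\otimes m}$, so that $\psi(1)=\phi(B)$. On the closed span of these vectors, consider the seminorm

$$y\mapsto\inf_w\Big\{\Big\|y-\sum_tw(t)\psi(t)\Big\|+\delta\|w\|_1\Big\},$$

where $w$ has finite support in $[-r,r]$. A linear functional $F$ dominated by this seminorm defines a function $f(t)=F(\psi(t))$ that is admissible for $\Delta(r,\delta)$. By the Hahn–Banach theorem, there is therefore a $w$ with

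$$\Big\|\psi(1)-\sum_tw(t)\psi(t)\Big\|+\delta\|w\|_1\le(1+1/k)\,\Delta(r,\delta).$$

Draw $t_1,\dots,t_k$ independently from $|w|/\|w\|_1$ and set $c_i=\operatorname{sign}w(t_i)\,\|w\|_1/k$. Looking only at overlaps, choose distinct units with $|R_i|\le r$ and $|R_i-t_i|\le1/N$. We pass from $\sum_tw(t)\psi(t)$ to the student in four steps.

1. Replacing it by $\sum_ic_i\psi(t_i)$ costs at most $\|w\|_1^2/k$ in mean square.
2. Replacing $\psi(t_i)$ by $\psi(R_i)$ costs at most $C\|w\|_1/N$ in norm.
3. Replacing $\psi(R_i)$ by $\mathbb E[\phi(J_i)\mid R_i]$ costs at most $C\|w\|_1/\sqrt N$ in norm. Indeed, the squared distance between these vectors is $\mathbb E\,\kappa(R_i^2+(1-R_i^2)u)-\kappa(R_i^2)$, with $u$ as in Laplace's formula. This is $O(1/N)$ by Taylor's theorem.
4. Replacing the conditional means by $\phi(J_i)$ costs at most $\|w\|_1^2/k$ in mean square.

Since $k\le N$, the total cost in norm is of order $\|w\|_1/\sqrt k\le2\Delta/(\delta\sqrt k)$ in probability. Hence, for every fixed small $\eta>0$, w.h.p.

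$$(1-\eta)\,\Delta(r',k^{-1/2-\eta})\le\sqrt{\mathcal E_k}\le(1+\eta)\,\Delta(r,k^{-1/2+\eta}). \tag{11}$$

It remains to evaluate $\Delta$. For $b>r$, let $\Phi$ map the slit disc $\{|z|<b\}\setminus[-r,r]$ conformally onto an annulus $1<|\Phi|<\Lambda$. We let the slit correspond to the inner circle and take $\Phi>0$ on $(r,b)$. By symmetry, $\Phi$ is odd and commutes with complex conjugation. The harmonic measure of the slit is $\omega_{b,r}=1-\ln|\Phi|/\ln\Lambda$.

The form $[(z^2-r^2)(b^4-r^2z^2)]^{-1/2}dz$ is purely imaginary along both boundaries, so it is proportional to $d\ln\Phi$. For $r\le x\le b$ this gives

$$\omega_{b,r}(x)=\int_x^b\frac{dy}{\sqrt{(y^2-r^2)(b^4-r^2y^2)}}\Bigg/\int_r^b\frac{dy}{\sqrt{(y^2-r^2)(b^4-r^2y^2)}} . \tag{12}$$

If $f$ is analytic with $|f|\le1$ in the disc and $|f|\le\delta$ on the slit, the maximum principle for $\ln|f|$ gives the two-constants theorem,

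$$|f(z)|\le\delta^{\,\omega_{b,r}(z)}. \tag{13}$$

This bound is nearly attained by the classical analogues of the Chebyshev polynomials,

$$\Theta_j=(\Phi^j+\Phi^{-j})/\Lambda^j .$$

The values of $\Phi$ on the two sides of the slit are reciprocal, so $\Theta_j$ is analytic in the whole disc. It has real Taylor coefficients and the parity of $j$. It satisfies $|\Theta_j|\le2$ in the disc, $|\Theta_j|\le2\Lambda^{-j}$ on the slit, and $\Theta_j(x)\ge\Lambda^{-j\omega_{b,r}(x)}$ for $r<x\le b$.

We begin with the error function. If $\|f\|\le1$, then $|f(z)|^2\le\kappa(|z|^2)\le1$ for $|z|<\sqrt2$. Thus Eq. (13) gives $\Delta(r,\delta)\le\delta^{\,\omega_{\sqrt2,r}(1)}$. Conversely, for $b>\sqrt2$ and odd $j$, Cauchy's estimates give $\|\Theta_j\|\le C$. The smallest odd $j$ with $2\Lambda^{-j}\le\delta$ then yields $\Delta(r,\delta)\ge\delta^{\,\omega_{b,r}(1)}/C$.

For the ReLU, the disc has radius one and the teacher lies on its boundary. The relevant quantity is the inward derivative $\tau(r)$ of $\omega_{1,r}$ at $z=1$. By Eq. (12),

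$$\frac1{\tau(r)}=(1-r^2)\int_r^1\frac{dy}{\sqrt{(y^2-r^2)(1-r^2y^2)}} . \tag{14}$$

As shown in Section 7.4, for $\delta\to0$,

$$\Delta(r,\delta)^2\sim\mu_{>n}\sim\frac{(\pi n)^{-3/2}}{3\sqrt2},\qquad n=\tau(r)\ln\frac1\delta . \tag{15}$$

We insert these estimates into Eq. (11) and let $r,r'\to\rho$, $\eta\to0$ and, for the error function, $b\to\sqrt2$.

**Result 3.** *Under Eq. (9), the following limits hold in probability. For the error function,*

$$\frac{\ln\mathcal E_k}{\ln k}\longrightarrow-\omega,\qquad \omega=\frac{\int_1^{\sqrt2}[(y^2-\rho^2)(4-\rho^2y^2)]^{-1/2}\,dy}{\int_\rho^{\sqrt2}[(y^2-\rho^2)(4-\rho^2y^2)]^{-1/2}\,dy}\in(0,1).$$

*For the ReLU, with $\tau$ given by Eq. (14),*

$$(\ln k)^{3/2}\,\mathcal E_k\longrightarrow\frac23\,\big(\pi\,\tau(\rho)\big)^{-3/2}.$$

For every finite $a$, the decay is thus slower than the Monte Carlo rate $1/k$. In this regime, a ReLU student needs $\ln k\asymp\epsilon_g^{-2/3}$, even though its pool contains units with macroscopic overlap.

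For small $\rho$ we have $\tau\sim1/\ln(2/\rho)$, so degree $n$ is reached at $k\approx(2/\rho)^{2n}$. This agrees with the scale $4^{\ell-1}\rho^{-2\ell}$ of Result 1.

## 6. Conclusion

We have computed the error of the best $k$ out of $K$ random features for a single teacher neuron. A polynomial pool saves only logarithmic factors in the number of units, and its optimal subsets consist of units with Chebyshev overlaps. A stretched exponential pool changes the power of $N$. An exponential pool removes the dependence on $N$ but leaves a slow decay in $k$, set by analytic continuation from the available overlaps.

We have not treated the shape of the linear step $\ell=1$, where the estimate behind Eq. (8) no longer applies, or the range $k>N/3$ for exponential pools. Our results concern the population error, and the number of examples needed to find a good subset remains open.

## 7. Appendix

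### 7.1 Overlaps in a subexponential pool

In the settings of Results 1 and 2, a union bound gives w.h.p.

$$|J_i\cdot J_j|\le C\rho\qquad(0\le i<j\le K). \tag{16}$$

Fix $m>2\ell+2$ with $\mu_m>0$. The Gram matrix of any $k+1$ tensors $J_i^{\otimes m}$ has off-diagonal row sums at most $k(C\rho)^m\to0$. By Eq. (1), every $k$-sparse $c$ with $\mathcal E(c)\le1$ therefore has $\|c\|_2\le C$.

For the rest of this section we assume Eq. (3) and write $L=\ln N$. By Eq. (16), any $3N^{1/4}$ or fewer pool vectors have a Gram matrix of norm at most two. Consequently, a unit vector $x$ has an overlap of modulus above $N^{-1/8}$ with at most $2N^{1/4}$ of them, and

$$\sum_{i=1}^K(x\cdot J_i)^2\,\mathbf 1\{|x\cdot J_i|>N^{-1/8}\}\le2\qquad\text{for all unit }x. \tag{17}$$

We also need that w.h.p. every set $S$ of at least $k/2$ units satisfies

$$\frac1{|S|(|S|-1)}\sum_{i\ne j\in S}Q_{ij}^{2\ell}\le C\rho^{2\ell}L^{-3/2}. \tag{18}$$

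To prove this, call a pair close if $Q_{ij}^2>\rho^2L^{-3/4}$. Put $n=\lceil L^4\rceil$ and $n_1=\lceil nL^2\rceil$. Fix $n$ units and $n_1$ designated pairs among them, and reveal the units in order.

Suppose the earlier units obey Eq. (16) and the next unit $J$ has $q$ designated partners among them. Let $\Pi$ project on the span of these partners. If $J$ is close to all of them, then $N\|\Pi J\|^2\ge qL^{1/4}/C$. By Jensen's inequality, $\mathbb E\,e^{N\|\Pi J\|^2/4}\le\mathbb E\,e^{\chi_q^2/4}=2^{q/2}$. The event thus has conditional probability at most $e^{-qL^{1/4}/C}$.

A union bound over units and pairs gives $K^nn^{2n_1}e^{-n_1L^{1/4}/C}\to0$. Hence w.h.p. no $n$ units contain $n_1$ close pairs. Averaging over the $n$-subsets of $S$ shows that at most a fraction $CL^{-2}$ of its pairs are close. Together with Eq. (16) and $\ell\ge2$, this gives Eq. (18).

### 7.2 Variance estimation for the selected units

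We prove Eq. (8) under the conditioning of Section 4. Constants may now depend on $\eta$.

List the $k_0=\lceil\eta k\rceil$ heavy units first and then the light units in uniformly random order. Relabel them as $Z_t=(c_t,J_t)$, and let $\mathcal F_t$ be generated by $B,Z_1,\dots,Z_t$. The light weights satisfy $|c_t|\le C/\sqrt k$. For $t\ge k_0$, the later entries are exchangeable given $\mathcal F_t$.

Let $\lambda$ be the product of the uniform laws on the weight grid, which has $O(k^2)$ points, and on the sphere. There are at most $K^k$ ordered selections, and we condition on an event whose probability is bounded below. The law of $(B,Z_1,\dots,Z_k)$ therefore has density at most $(CKk^2)^k$ relative to the uniform law of $B$ times $\lambda^{\otimes k}$. The chain rule for relative entropy gives

$$\sum_{t<k}D_t\le CkL,\qquad D_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_{t+1}\mid\mathcal F_t)\,\big\|\,\lambda\big)\ge0.$$

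For $k_0\le t\le k-2$, exchangeability identifies $D_{t+1}-D_t$ with the conditional mutual information $I_t=I(Z_{t+1};Z_{t+2}\mid\mathcal F_t)\ge0$. Thus $D_t$ is nondecreasing in this range, and $D_t\le CL$ for $k_0\le t\le k/2+1$. It follows that some deterministic $t\in[k_0,k/2]$ has

$$I_t\le CL/k .$$

Put $v(J)=\bigoplus_{m\ge\ell}\sqrt{\mu_m}J^{\otimes m}$, so that $|\langle v(J),v(J')\rangle|\le|J\cdot J'|^\ell$. Let $X_j=c_jv(J_j)$ and $\bar X=\mathbb E[X_k\mid\mathcal F_{k_0}]$.

Let $P$ be the joint law of $B,Z_1,\dots,Z_{t+2}$. Let $\tilde P$ be the law obtained when $Z_{t+2}$ is replaced by a copy drawn independently given $\mathcal F_t$. Then $\mathrm{KL}(P\|\tilde P)=I_t$. For $F=\langle X_{t+1},X_{t+2}\rangle$, Jensen's inequality gives

$$\mathbb E_{\tilde P}F=\mathbb E\big\|\mathbb E[X_k\mid\mathcal F_t]\big\|^2\ge\mathbb E\|\bar X\|^2 .$$

We compare this with $\mathbb E_PF$. Let $F_1=F\,\mathbf 1\{|J_{t+1}\cdot J_{t+2}|\le N^{-1/8}\}$. By Eq. (16), $F=F_1$ almost surely under $P$. The densities $p,\tilde p$ of the two laws satisfy

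$$p-\tilde p=2\sqrt p\,(\sqrt p-\sqrt{\tilde p})-(\sqrt p-\sqrt{\tilde p})^2,\qquad\int(\sqrt p-\sqrt{\tilde p})^2\le I_t .$$

Eq. (18) gives $\mathbb E_PF^2\le Ck^{-3}L^{-3/2}$. Consequently,

$$|\mathbb E_PF_1-\mathbb E_{\tilde P}F_1|\le2\sqrt{I_t\,\mathbb E_PF^2}+I_t\sup|F_1|\le\frac C{k^2}\big(L^{-1/4}+LN^{-\ell/8}\big).$$

It remains to control the truncation under $\tilde P$. Let $x$ be the direction of the independent copy. Averaging over the $k-t$ exchangeable positions and using Eq. (17) gives

$$\mathbb E_{\tilde P}|F-F_1|\le\frac C{k^2}\,\mathbb P\big(|x\cdot J_j|>N^{-1/8}\text{ for some }j>t\big).$$

Given the list, this event confines $x$ to a set of uniform measure at most $e^{-N^{3/4}/C}$. The conditional law of $x$ has mean relative entropy at most $D_t\le CL$ with respect to the uniform law. Any two probability measures satisfy

$$\alpha(A)\le\frac{\mathrm{KL}(\alpha\|\beta)+\ln2}{\ln(1/\beta(A))},$$

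so the probability in question is at most $CLN^{-3/4}$. Collecting the estimates and using exchangeability,

$$\mathbb E\langle X_{k-1},X_k\rangle\ge\mathbb E\|\bar X\|^2-o(k^{-2}).$$

The left side is at most $C\rho^\ell/k$, so we also obtain $\mathbb E\|\bar X\|^2=o(1/k)$. With $n=k-k_0$, it follows that

$$\mathbb E\Big\|\sum_{j>k_0}(X_j-\bar X)\Big\|^2=n\big(\mathbb E\|X_k\|^2-\mathbb E\|\bar X\|^2\big)+n(n-1)\big(\mathbb E\langle X_{k-1},X_k\rangle-\mathbb E\|\bar X\|^2\big)\ge\mu_{\ge\ell}W-o(1).$$

Finally, $\mathcal E(c)\ge\|v(B)-\sum_jX_j\|^2$. We split the expectation of the right side into the conditional variance given $\mathcal F_{k_0}$, which we have just bounded, and the squared conditional mean. Projecting the latter on the tensors $B^{\otimes m}$ and using Jensen's inequality bounds it below by $\sum_{m\ge\ell}\mu_m(1-M_m)^2$. This proves Eq. (8).

### 7.3 Bound on the weights in an exponential pool

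For a list of $j\le N/2$ distinct vectors among $J_0,\dots,J_K$, let $\beta_i$ be the squared distance of the $i$-th vector from the span of its predecessors. Given the predecessors, $\beta_i$ has the law $\mathrm{Beta}(\alpha,N/2-\alpha)$ with $\alpha=(N-i+1)/2\ge N/4$, where $\beta_1=1$. For $q=\lfloor N/8\rfloor$,

$$\mathbb E\,\beta_i^{-q}=\prod_{l=1}^q\frac{N/2-l}{\alpha-l}\le4^q .$$

Hence $\mathbb P(\prod_{i\le j}\beta_i<e^{-Aj})\le(4e^{-A})^{qj}$. We take $A=8a+3$ and sum over the at most $(K+1)^j$ lists and over $j$. Then w.h.p. every such list satisfies $\sum_{i\le j}\ln(1/\beta_i)\le Aj$.

Given a $k$-sparse weight vector, include the teacher with weight $-1$ and call the extended vector $\tilde c$. Order its at most $k+1\le N/2$ units by decreasing $|\tilde c_i|$. Summation by parts gives

$$\sum_i|\tilde c_i|\ln(1/\beta_i)\le A\|\tilde c\|_1 .$$

The indices with $\beta_i<e^{-8A}$ therefore carry at most one eighth of $\|\tilde c\|_1$.

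Choose a fixed degree $m=m_1+m_2$ with $m_1\le m_2$, $\mu_m>0$ and $(1-e^{-8A})^{m_1}\le1/8$. The numbers $\chi_i=(1-\beta_i)^{m_1}$ then satisfy $\sum_i|\tilde c_i|\chi_i\le\|\tilde c\|_1/4$.

Let $e_i$ and $e_i'$ be the Gram–Schmidt orthonormalizations of the tensors $J_i^{\otimes m_1}$ and $J_i^{\otimes m_2}$. If $V$ is the span of the predecessors of $J_i$, then their tensor powers lie in $V^{\otimes m_1}$. The projection of $J_i^{\otimes m_1}$ on this space has squared norm $\chi_i$. Thus

$$\langle e_i,J_i^{\otimes m_1}\rangle\ge\sqrt{1-\chi_i},\qquad\sum_{j\ne i}\langle e_j,J_i^{\otimes m_1}\rangle^2\le\chi_i,$$

and the same bounds hold for $e_i'$ and $J_i^{\otimes m_2}$. The tensor $U=\sum_i\operatorname{sign}(\tilde c_i)\,e_i\otimes e_i'$ has norm at most $\sqrt{k+1}$, and

$$\Big\langle U,\sum_i\tilde c_iJ_i^{\otimes m}\Big\rangle\ge\sum_i|\tilde c_i|(1-2\chi_i)\ge\frac12\|\tilde c\|_1 .$$

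By Eq. (1), $\mathcal E(c)\ge\mu_m\|c\|_1^2/(4(k+1))$, which is Eq. (10).

### 7.4 Details on the ReLU activation

We prove Eq. (15). Here $b=1$, $\omega=\omega_{1,r}$ and $n=\tau\ln(1/\delta)$, and $\eta>0$ is small and fixed. The map $\Phi$ extends analytically across the unit circle by reflection.

For the upper bound, choose $q>0$ so small that the disc $|z-(1-q)|\le q$ avoids the slit and $\omega(z)\ge(1-\eta)\tau(1-|z|)$ on it. An admissible $f$ is bounded by one in the unit disc, so Eq. (13) applies. Write

$$f(1-q+qy)=\sum_jF_jy^j,\qquad F_j=\sum_mf_m\,\mathbb P(\mathrm{Bin}(m,q)=j).$$

On the circle $|y|=1-\eta$, the argument $z=1-q+qy$ satisfies $1-|z|\ge q\eta$. Cauchy's estimate gives

$$|F_j|\le(1-\eta)^{-j}e^{-(1-\eta)\eta qn}.$$

Since $-\ln(1-\eta)\le\eta/(1-\eta)$, this is exponentially small in $n$ for all $j\le j_0=(1-\eta)^3qn$. Up to an exponentially small term, therefore,

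$$f(1)=\sum_mf_m\,\mathbb P(\mathrm{Bin}(m,q)>j_0).$$

The binomial probability is itself exponentially small for $m\le(1-\eta)^4n$. Cauchy–Schwarz now yields $\Delta^2\le(1+o(1))\,\mu_{>(1-\eta)^4n}$.

For the lower bound, let $j$ be the smallest even integer with $2\Lambda^{-j}\le\delta$, and write $\Theta=\Theta_j=\sum_i\vartheta_iz^i$. On the unit circle we have $|\Theta|\le1+o(1)$ and

$$\Big|\frac{\Phi'}{\Phi}\Big|=\tau\ln\Lambda\;\frac{1-r^2}{|z^2-r^2|}\le\tau\ln\Lambda .$$

For a sufficiently small fixed $\varepsilon>0$, it follows that $|\Theta|\le C(1+\varepsilon)^{(1+\eta)n}$ on $|z|=1+\varepsilon$. Hence $|\vartheta_i|\le C(1+\varepsilon)^{(1+\eta)n-i}$.

Let $n'$ be the smallest even integer above $(1+2\eta)n$. Split $\Theta=\Theta^-+\Theta^+$ into the degrees up to $n'$ and those above. Then $\sum_{i>n'}i^{5/4}|\vartheta_i|$ is exponentially small, and $|\Theta^-|\le1+o(1)$ on the unit circle. Define

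$$G(z)=\sum_{m\ \rm even}\mu_{m+n'}z^m,\qquad G(1)=\mu_{\ge n'} .$$

The coefficients of $\Theta^-G$ of degree at least $M$ involve only coefficients of $G$ of degree at least $M-n'$. Parseval's identity therefore gives, uniformly in $M$,

$$\sum_{m\ge M}(\Theta^-G)_m^2\le(1+o(1))\sum_{m\ge\max(M,n')}\mu_m^2 .$$

Only even degrees occur, and $1/\mu_m$ increases along them. Summation by parts yields $\|\Theta^-G\|^2\le(1+o(1))\mu_{\ge n'}$.

For even $i>n'$ we have $\|z^iG\|^2\le Ci^{5/2}\mu_{\ge n'}$, so $\|\Theta^+G\|$ is exponentially small. Consequently,

$$f=\frac{\Theta G}{\max\big(\|\Theta G\|,\sqrt{\mu_{\ge n'}}\big)}$$

satisfies $\|f\|\le1$ and $|f|\le\delta$ on $[-r,r]$. Since $\Theta(1)\ge1$, it also satisfies $f(1)^2\ge(1-o(1))\mu_{\ge n'}$. Letting $\eta\to0$ in both bounds and summing the asymptotic form of $\mu_m$ over even degrees proves Eq. (15).
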